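# Dynamic Source Separation Without Independence: Overdetermined Linear Mixtures Separable by Motion Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that the motion of sources can replace their statistical independence in blind separation. We consider noise-free block-wise mixtures of $r$ sources on $d$ sensors. Each mixing vector is an unknown analytic function of an unknown position, and the positions and signals have an arbitrary joint density. Under two rank conditions, a first-order condition on the motion guarantees that no model with at most as many position parameters yields a false solution. For real data, this condition is also necessary, source by source. For generic motion with $k\ge1$ parameters per source and blocks of at least $r$ samples, real mixtures are identifiable if and only if $d>r+k$, and complex mixtures with $k\ge2$ if and only if $d>r+k/2$. Above these thresholds, the shortest sufficient block length is determined to within one sample. Two algebraic algorithms are given. Under a pairwise diversity condition on the trajectories, the first uses two samples per block to find all time-invariant separating beamformers of every source that has two linearly independent ones. The second attains the sensor threshold for motion in generic subspaces, in polynomial time when their dimension is fixed.

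**Index Terms**—Blind Source Separation, Dependent Sources, Moving Sources, Constant Separating Vector, Identifiability

## I. Introduction

Blind Source Separation (BSS) seeks the original signals in an observed linear mixture $\mathbf X=\mathbf A\mathbf S$. Since $\mathbf A\mathbf S=(\mathbf A\mathbf G)(\mathbf G^{-1}\mathbf S)$ for every invertible $\mathbf G$, an unknown static mixture can be separated only through assumptions about the signals. Independent Component Analysis (ICA) assumes that they are independent and that at most one is Gaussian, which excludes false solutions [1].

Moving sources make $\mathbf A$ time-dependent. Koldovský et al. [2] studied dynamic mixtures in which a moving source can nevertheless be extracted by a Constant Separating Vector (CSV), and they developed the FastDIVA algorithm for them. Their paper ends with two questions: which signals can be extracted in this way, and can false solutions be excluded as in static ICA? Related work provides Cramér–Rao bounds, further algorithms, and models of linear motion [3]–[6]. All of it relies on independent or uncorrelated signals.

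Dependent signals have been separated under other assumptions. Examples are a suitable bounded support [7] and a fixed covariance matrix observed under many rescalings of the sources, with fixed mixing directions [8]. The theory of additive decoders [9] allows almost arbitrary latent distributions. However, it requires linearly independent second derivatives, which a model linear in the signals cannot have.

We address the two questions of [2] for mixtures with more sensors than sources. This is a natural setting for CSV, because a square mixture in which every source has a constant separating vector is static up to scale. The main finding is that spare sensors make independence unnecessary: the motion itself identifies the signals. They may be Gaussian, white, stationary and strongly correlated, and the array need not be calibrated.

A small example shows the mechanism. Let two sources be observed by four sensors, with each mixing vector moving along a segment. In three-dimensional projective space, the trajectories lie on two unknown lines. Two samples from one block span a line that meets both. Four lines in general position have only two common transversals. Thus four generic blocks, or eight samples, reveal both trajectory lines and separate the signals. The same classical geometry underlies trajectory triangulation in computer vision [10].

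The paper makes two contributions.

1. *Identifiability.* Proposition 1 gives a criterion for the absence of false solutions under general analytic motion. Proposition 2 derives thresholds on the number of sensors and the block length. Proposition 3 gives exact recovery from finitely many blocks when the motion model is polynomial.
2. *Algorithms.* Proposition 4 computes constant separating vectors by linear algebra, without initialization or knowledge of the number of sources. For generic subspace motion, it needs one sensor more than is required for these vectors to exist. Proposition 5 reaches the identifiability threshold for such motion. Proposition 6 treats the first algorithm under noise of known covariance and sample-by-sample motion.

Several tools are borrowed. Tangent spaces are a standard means of proving uniqueness of tensor decompositions [11], and the count in Proposition 3 follows the idea of [12]. The first algorithm combines a cross-relation, as in blind channel identification [13], with linearization of a rank-one condition [14]. Both algorithms split a space by a random element of a matrix algebra, as in [15].

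Section II defines the problem, and Section III studies identifiability. The algorithms follow in Section IV, the noise analysis in Section V, and conclusions in Section VI. The proofs are in the appendices.

### Nomenclature and conventions

The data take values in $\mathbb F=\mathbb R$ or $\mathbb C$, and $\beta=\dim_{\mathbb R}\mathbb F$. Positions are always real. The superscripts $T$, $H$ and $*$ stand for transpose, conjugate transpose and conjugate. The differential with respect to real variables is $D$, and $\langle\cdot\rangle_t$ is the average over blocks. Densities and "almost every" (a.e.) refer to Lebesgue measure.

## II. Problem Formulation

There are $r\ge2$ sources and $T$ blocks of $N_b\ge2$ samples. The $t$th block is

$$
\mathbf X^t=\mathbf A^t\mathbf S^t=\sum_{i=1}^r\mathbf a_i^t(\mathbf s_i^t)^T\in\mathbb F^{d\times N_b}. \tag{1}
$$

Except in Sections IV-A and V, we assume $d\ge r$ and write $e=d-r$ for the number of spare sensors.

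A *motion model* consists of real-analytic maps $\mathbf a_i:\mathcal P_i\to\mathbb F^d$ on connected open sets $\mathcal P_i\subset\mathbb R^{k_i}$, with $\mathbf a_i^t=\mathbf a_i(\mathbf p_i^t)$. A static source has $k_i=0$. Neither the maps nor the positions $\mathbf p^t=(\mathbf p_1^t,\dots,\mathbf p_r^t)$ are known. The only statistical assumption is that $(\mathbf p^t,\mathbf S^t)$ has a density for each $t$.

Some restriction on competing models is needed, since each $\mathbf A^t$ could otherwise be replaced by an arbitrary $\mathbf A^t\mathbf G^t$. We restrict only the number of position parameters. A *rival* is any collection of $r$ continuously differentiable maps $\mathbf a_i'$ on open, possibly disconnected, subsets of $\mathbb R^{k_i'}$, where

$$
\sum_i k_i'\le\sum_i k_i .
$$

The true model is itself a rival. An *explanation* of a block by a rival is a representation $\mathbf X^t=\sum_i\mathbf a_i'(\mathbf p_i')(\mathbf s_i')^T$.

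> Source $j$ is *identifiable* if, for each rival, with probability one every explanation of $\mathbf X^t$ contains a signal that is a nonzero multiple of $\mathbf s_j^t$. The mixture is *identifiable* if, for each rival, with probability one every explanation consists of the $r$ terms in (1), up to their order.

In particular, a rival that reproduces the distribution of an identifiable mixture must reproduce its signals, up to the usual scale and order on each block. Rivals fitted to a finite record are treated in Section III-C.

## III. Identifiability

### A. Absence of false solutions

Fix the positions $\mathbf p$, and let $\mathcal U$ be the column space of $\mathbf A(\mathbf p)=[\mathbf a_1(\mathbf p_1),\dots,\mathbf a_r(\mathbf p_r)]$. Let $\pi:\mathbb F^d\to\mathbb F^d/\mathcal U$ be the quotient map. The *velocity space* of source $i$ is the real vector space

$$
\mathcal N_i=\pi\bigl(\operatorname{range}D\mathbf a_i(\mathbf p_i)\bigr). \tag{2}
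$$

It contains the directions in which this source can move the signal subspace. We use the following conditions.

- **(M1)** $\mathbf A(\mathbf p)$ has rank $r$, and $\dim_{\mathbb R}\mathcal N_i=k_i$ for all $i$.
- **(M2)** Either $N_b\ge r$, or there are $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_r\in\mathbb F^{N_b-1}$ such that $(\mathbf v_i)_i\mapsto\sum_i\mathbf v_i\boldsymbol\sigma_i^T$ is injective on $\mathcal N_1\times\dots\times\mathcal N_r$.
- **(M3)** For the given source $j$, we have $\mathcal N_j\not\subset\lambda\mathcal N_i$ for all $i\ne j$ and all nonzero $\lambda\in\mathbb F$.

The first condition says that each position parameter is visible in the signal subspace, and the second that the blocks are long enough. The third says that no other single source can imitate all the velocities of source $j$.

**Proposition 1.** *Let (M1) and (M2) hold for a.e. $\mathbf p$.*

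*(a) If source $j$ satisfies (M3) for a.e. $\mathbf p$, then it is identifiable. If all sources do, then the mixture is identifiable.*

*(b) For $\mathbb F=\mathbb R$, source $j$ is identifiable only if it satisfies (M3) for a.e. $\mathbf p$.*

*Proof:* Appendix A.

The criterion compares sources in pairs. When $N_b\ge r$, the velocity spaces need not be linearly independent, so the number of spare sensors does not have to grow with $r$.

The introductory example of [2] has one moving and four static sources on five sensors. With a generic sixth sensor and $N_b\ge5$, Proposition 1 shows that the moving signal is identifiable without independence, whereas the static signals are not.

The conditions also hold for physical wave fields. Let the sources move in disjoint domains of $\mathbb R^3$, and let the entries of $\mathbf a_i(\mathbf p_i)$ be

$$
g(\mathbf y,\mathbf p_i)=\frac{\exp(\mathrm i\kappa\|\mathbf y-\mathbf p_i\|)}{\|\mathbf y-\mathbf p_i\|}
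$$

at unknown sensor locations $\mathbf y$ outside these domains. Take the $r$ functions $g(\cdot,\mathbf p_l)$, the three position derivatives at $\mathbf p_i$, and one derivative at $\mathbf p_j$, where $j\neq i$. Their singularities make them linearly independent. Their evaluation determinant at $r+4$ sensors is therefore a nonzero analytic function of the sensor locations. Where it does not vanish, $\dim\mathcal N_i=3$ and $\mathcal N_j$ is not contained in the complex span of $\mathcal N_i$. By analyticity in $\mathbf p$, almost every placement of $r+4$ sensors gives an identifiable mixture when $N_b\ge r$.

### B. Number of sensors and block length

Let all sources have $k\ge1$ position parameters. A property holds for *generic motion* if there is a nonzero real polynomial in the entries of $(\mathbf a_i,D\mathbf a_i)_i$ such that the property holds whenever this polynomial is nonzero at some $\mathbf p$.

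**Proposition 2.**

*(a) Suppose that, for a.e. $\mathbf p$, the matrix $\mathbf A(\mathbf p)$ has rank $r$ and each map $\mathbf p_i\mapsto\mathbb F\mathbf a_i(\mathbf p_i)$ into projective space has an injective differential. The mixture is not identifiable if*

$$
\beta e\min(N_b,r)\le rk. \tag{3}
$$

*(b) Let $e\ge2$ and $\beta e>k$. Suppose that*

$$
N_b\ge r\qquad\text{or}\qquad\beta e(N_b-1)\ge rk. \tag{4}
$$

*Then, for generic motion, (M1)–(M3) hold a.e. for all sources, and the mixture is identifiable.*

*Proof:* Appendix B.

For $N_b\ge r$, the two parts give the exact generic thresholds

$$
d>r+k\quad(\text{real data}),\qquad d>r+k/2\quad(\text{complex data},\ k\ge2). \tag{5}
$$

Thus two spare sensors are necessary and sufficient for any number of complex sources in generic three-parameter motion.

Above these thresholds, the shortest sufficient block length lies between $\lfloor rk/(\beta e)\rfloor+1$ and $\lceil rk/(\beta e)\rceil+1$. The two bounds agree when $\beta e$ divides $rk$.

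When they differ, the larger one can be the true value. Take real generic affine motion with $r=k=3$, $d=8$ and $N_b=2$, so that (3) fails. In suitable coordinates, the three trajectories span the spaces $\mathbb R^4\otimes\boldsymbol\ell_i$, with $\boldsymbol\ell_i\in\mathbb R^2$. A block then has the form $\sum_i\mathbf u_i\otimes\boldsymbol\ell_i\otimes\mathbf s_i$. Almost surely, there is an invertible $\mathbf M$ with $\mathbf s_i\parallel\mathbf M\boldsymbol\ell_i$ for all three sources. The tensors $\boldsymbol\ell\otimes\mathbf M\boldsymbol\ell$ span a three-dimensional space, and any three pairwise nonparallel vectors $\boldsymbol\ell_i'$ give a basis of it. Hence the spaces $\mathbb R^4\otimes\boldsymbol\ell_i'$ explain the same data, and $N_b=3$ is needed.

### C. Finite records and the discontinuity problem

A practical method selects its model after seeing the data. It must also keep the order of the sources fixed across blocks, which is the discontinuity problem of [2]. For polynomial motion, let $\mathcal C_i$ be the smallest real algebraic set containing all vectors $c\,\mathbf a_i(\mathbf p_i)$, $c\in\mathbb F$.

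**Proposition 3.** *Let the $\mathbf a_i$ be polynomial maps on $\mathbb R^k$ of degree at most $q$, and let (M1)–(M3) hold a.e. for all sources. Suppose that the positions and signals of all blocks have a joint density and that*

$$
T>\beta dr\binom{k+q}{k}.
$$

*Then, with probability one, the following holds simultaneously for all polynomial rivals on $\mathbb R^k$ of degree at most $q$: if the rival explains all $T$ blocks, then each of its explanations consists of the true terms. If the sets $\mathcal C_i$ are distinct, the order of these terms is the same in all blocks.*

*Proof:* Appendix C.

## IV. Proposed Algorithms

### A. Time-invariant beamformers from two samples per block

Here no smoothness of the motion is required, and $r$ is arbitrary and unknown. Regard the nonzero mixing vectors as fixed, and put $\mathcal V_i=\operatorname{span}\{\mathbf a_i^t\}_t$. We assume pairwise diversity of the trajectories:

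- **(R)** For every $i\ne l$, the matrices $\mathbf a_i^t(\mathbf a_l^t)^T$ span $\mathcal V_i\otimes\mathcal V_l$, even after any $\binom d2$ or fewer blocks are deleted.

For analytic motion whose positions have a joint density over all blocks, (R) holds almost surely once $T\ge\binom d2+d^2$. Indeed, any $\dim\mathcal V_i\dim\mathcal V_l$ blocks give a basis unless a nonzero analytic determinant vanishes.

The condition excludes two sources in uniform linear motion, $\mathbf A^t=\mathbf B+t\mathbf C$. That case is ambiguous, since $\mathbf A^t\mathbf G$ has the same form.

After reducing the data to their linear span, we may assume that $\sum_i\mathcal V_i=\mathbb F^d$ (see Appendix D). The constant separating vectors of source $i$ are then the nonzero elements of

$$
\mathcal W_i=\Bigl(\sum_{l\ne i}\mathcal V_l\Bigr)^{\perp}. \tag{6}
$$

Each of them cancels all other sources and outputs $(\mathbf w^H\mathbf a_i^t)\mathbf s_i^t$.

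If $\mathbf u,\mathbf v\in\mathcal W_i$, their outputs are proportional within each block. With $\mathbf x_1^t,\mathbf x_2^t$ denoting two samples of the block, this gives

$$
(\mathbf x_1^t)^H\mathbf K(\mathbf x_2^t)^*=0,\qquad\mathbf K=\mathbf u\wedge\mathbf v=\mathbf u\mathbf v^T-\mathbf v\mathbf u^T. \tag{7}
$$

These equations are linear in $\mathbf K$. We will show that all their skew-symmetric solutions are sums of matrices of this kind.

**Algorithm 1.**

1. Find an orthonormal basis $\{\mathbf K_\alpha\}$ of the null space $\mathcal K$ of the form $\langle|(\mathbf x_1^t)^H\mathbf K(\mathbf x_2^t)^*|^2\rangle_t$ on matrices with $\mathbf K^T=-\mathbf K$.
2. Compute the orthogonal projector $\boldsymbol\Pi$ onto the range of $\sum_\alpha\mathbf K_\alpha\mathbf K_\alpha^H$.
3. Find the null space $\mathcal G$ of the form $\|\mathbf G(\mathbf I-\boldsymbol\Pi)\|_F^2+\sum_\alpha\|\mathbf G\mathbf K_\alpha+(\mathbf G\mathbf K_\alpha)^T\|_F^2$.
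4. Project a Gaussian random matrix onto $\mathcal G$, and return the eigenspaces belonging to its nonzero eigenvalues.

**Proposition 4.** *Assume (R), and let the signals of all blocks have a joint density. With probability one,*

$$
\mathcal K=\bigoplus_i\operatorname{span}\{\mathbf u\wedge\mathbf v:\mathbf u,\mathbf v\in\mathcal W_i\}, \tag{8}
$$

*and Algorithm 1 returns exactly those spaces $\mathcal W_i$ whose dimension is at least two.*

*Proof:* Appendix D.

The algorithm consists of four eigenvalue problems of size at most $d^2$. If the $\mathcal V_i$ are generic subspaces of dimension $m\ge2$, constant separating vectors exist exactly when $d\ge(r-1)m+1$. With one more sensor, Algorithm 1 finds all of them.

### B. Separation with the fewest sensors

Now let each mixing vector move freely in an unknown $m$-dimensional subspace $\mathcal V_i$. Absorbing its scale into the signal leaves $k=\beta(m-1)$ parameters, so Proposition 2 requires $d\ge r+m$. For large $r$, this is far below the number of sensors needed by time-invariant beamformers. The next algorithm attains it with block-dependent beamformers.

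Let $\Lambda^m$ denote the $m$th exterior power, and let $\mathcal U^t$ be the column space of $\mathbf X^t$.

**Algorithm 2.**

1. Find the space $\mathcal S$ of all $\omega\in\Lambda^m\mathbb F^d$ whose orthogonal projection onto $\Lambda^m((\mathcal U^t)^\perp)$ vanishes for every $t$.
2. Put $\mathcal U=\mathcal U^1$. Let $\rho(\omega)$ be the component of $\omega$ in $\mathcal U\otimes\Lambda^{m-1}(\mathcal U^\perp)$, viewed as a matrix with columns in $\mathcal U$. Find the linear space of operators $\mathbf G$ on $\mathcal U$ such that $\mathbf G\rho(\mathcal S)\subset\rho(\mathcal S)$. Compute the eigenvectors $\mathbf b_1,\dots,\mathbf b_r$ of a Gaussian random element of this space.
3. For each $i$, find a nonzero $\omega_i\in\mathcal S$ such that $\rho(\omega_i)$ has column space $\mathbb F\mathbf b_i$. Set $\widehat{\mathcal V}_i=\{\mathbf v:\mathbf v\wedge\omega_i=0\}$.
4. Choose $\hat{\mathbf a}_i^t$ spanning $\widehat{\mathcal V}_i\cap\mathcal U^t$, and solve (1) for the signals.

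**Proposition 5.** *Let $m\ge2$, $d\ge r+m$, $N_b\ge r$ and $T\ge\binom dm$. Suppose that all vectors $\mathbf a_i^t\in\mathcal V_i$ and all signals have a joint density. For almost every choice of $\mathcal V_1,\dots,\mathcal V_r$, Algorithm 2 recovers with probability one all terms in (1), in the same order in every block.*

*Proof:* Appendix E.

For fixed $m$, all the linear systems have size polynomial in $d$ and $T$.

## V. Performance Analysis

Algorithm 1 uses only adjacent samples, so it does not need exactly static blocks. Consider

$$
\mathbf x^n=\mathbf A^n\mathbf u^n+\mathbf z^n,\qquad n=1,\dots,N=2T. \tag{9}
$$

The matrices $\mathbf A^n$ and the source vectors $\mathbf u^n$ are deterministic and uniformly bounded, and $\|\mathbf A^{n+1}-\mathbf A^n\|\le\delta_N\to0$. The $i$th column $\mathbf a_i^n$ lies in a fixed subspace $\mathcal V_i$, with $\sum_i\mathcal V_i=\mathbb F^d$. The noise vectors $\mathbf z^n$ are independent, with zero mean, known covariance $\boldsymbol\Sigma$ and uniformly bounded fourth moments.

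Put $\mathbf R^n=\mathbf x^n(\mathbf x^n)^H-\boldsymbol\Sigma$, and replace the form in Step 1 by

$$
\widehat Q(\mathbf K)=\bigl\langle\operatorname{tr}[\mathbf K^H\mathbf R^{2t-1}\mathbf K(\mathbf R^{2t})^T]\bigr\rangle_t. \tag{10}
$$

Choose a tolerance $\epsilon_N\to0$ with $\delta_N+N^{-1/2}=o(\epsilon_N)$. Eigenvalues of modulus below $\epsilon_N$ are treated as zero. In Step 4, eigenvalues within $\epsilon_N$ of each other are grouped, and the invariant subspaces of the groups are returned.

Let $Q$ be the form in Step 1 evaluated on the ideal pairs $\mathbf A^{2t-1}\mathbf u^{2t-1}$ and $\mathbf A^{2t-1}\mathbf u^{2t}$. It vanishes on the right-hand side of (8).

**Proposition 6.** *Suppose that the eigenvalues of $Q$ on the orthogonal complement of the right-hand side of (8) are bounded away from zero. With probability tending to one, the algorithm returns one subspace for each $\mathcal W_i$ of dimension at least two, and no others. The corresponding orthogonal projectors satisfy*

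$$
\|\widehat{\mathbf P}_i-\mathbf P_i\|=O_p(\delta_N+N^{-1/2}).
$$

*If $N^{-1}\sum_n\|\mathbf P_i\mathbf a_i^nu_i^n\|^2$ is bounded away from zero, the interference-to-signal ratio obeys*

$$
\mathrm{ISR}_i=\frac{\sum_n\|\widehat{\mathbf P}_i\sum_{l\ne i}\mathbf a_l^nu_l^n\|^2}{\sum_n\|\widehat{\mathbf P}_i\mathbf a_i^nu_i^n\|^2}=O_p(\delta_N^2+N^{-1}). \tag{11}
$$

*Proof:* Appendix F.

The ratio measures leakage from the other sources and does not count the output noise. For $\delta_N=O(N^{-1/2})$, it has the order $N^{-1}$ obtained in [2] for independent sources. Here that order holds at any fixed noise level, with no statistical model of the signals.

## VI. Conclusions

With spare sensors, dynamic mixtures can be identified from their motion alone. A pairwise comparison of velocity spaces excludes false solutions, and for real mixtures satisfying (M1) and (M2) it decides exactly which signals are identifiable. For long blocks and generic motion, the required number of spare sensors does not depend on the number of sources. Under pairwise diversity, every space of constant separating vectors of dimension at least two can be computed by linear algebra.

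The results do not cover separation of square mixtures, where Proposition 2 shows that further assumptions are needed. The complex case $k=1$, $d=r+1$ is left undecided, as is the exact block length in general when the two bounds differ. No algorithm is given for general curved motion near the threshold, and noise has been analyzed only for Algorithm 1. The constants in (11) depend on the diversity of the motion, and their practical size remains to be assessed experimentally.

## Appendix A: Proof of Proposition 1

**Lemma 1.** *Let $\Phi$ and $\Phi'$ be $C^1$ maps from open subsets of $\mathbb R^M$ and $\mathbb R^{M'}$ into a smooth manifold, where $M'\le M$. Suppose that $D\Phi$ is injective a.e. Then, for a.e. $\xi$, every $\xi'$ with $\Phi'(\xi')=\Phi(\xi)$ satisfies*

$$
\operatorname{range}D\Phi'(\xi')=\operatorname{range}D\Phi(\xi).
$$

*Proof:* Cover the set where $D\Phi$ is injective by countably many neighborhoods on which, in a suitable $C^1$ chart of the target, $\Phi(\xi)=(\xi,0)$. In such a chart write $\Phi'=(g,h)$. If $M'<M$, the image of $g$ is null, and the claim follows.

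Let $M'=M$. The critical values of $g$ form a null set by Sard's theorem. Also, $Dh=0$ at each Lebesgue density point of $\{h=0\}$. The remaining points of $\{h=0\}$ form a null set, whose image under $g$ is null. Hence, for a.e. $\xi$, every solution of $g(\xi')=\xi$, $h(\xi')=0$ has $Dg$ invertible and $Dh=0$. ∎

### Sufficiency

We omit the block index. It suffices to argue for a.e. $(\mathbf p,\mathbf S)$.

*Step 1: every explanation has the true signal subspace.* Let $\mathbf X=\mathbf A'\mathbf S'$ be an explanation, and let $\mathcal U'$ be the column space of $\mathbf A'$. If $N_b\ge r$, the columns of $\mathbf X$ span $\mathcal U$, so $\mathcal U'=\mathcal U$.

Let $N_b<r$. Injectivity in (M2) amounts to the nonvanishing of some real minor, which is a polynomial in the $\boldsymbol\sigma_i$. It therefore holds for a.e. $\mathbf S$ when $\boldsymbol\sigma_i$ consists of the first $N_b-1$ entries of $\mathbf s_i$. The map $\Phi(\mathbf p,\mathbf S)=\mathbf A(\mathbf p)\mathbf S$ has differential

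$$
\dot{\mathbf X}=\mathbf A\dot{\mathbf S}+\sum_i(D\mathbf a_i\,\dot{\mathbf p}_i)\mathbf s_i^T. \tag{12}
$$

Suppose that the first $N_b-1$ columns of $\dot{\mathbf X}$ vanish. Applying $\pi$ and using (M2) and (M1) gives $\dot{\mathbf p}_i=0$ for all $i$. Consequently, the last column of $\dot{\mathbf X}$ belongs to $\mathcal U$. If it vanishes too, then $\dot{\mathbf S}=0$, so $D\Phi$ is injective.

By Lemma 1, the corresponding map $\Phi'$ of the rival has the same tangent space. This space contains the matrix with last column $\mathbf a_l'$ and all other columns zero. Hence $\mathbf a_l'\in\mathcal U$ for every $l$. The rival has no more parameters than the true model, so $D\Phi'$ must be injective as well. Thus $\mathbf A'$ has rank $r$, and $\mathcal U'=\mathcal U$.

*Step 2: the signal is determined within that subspace.* Consider the map $\mathbf p\mapsto\mathcal U(\mathbf p)$ into the Grassmannian. Tangent vectors at $\mathcal U$ are $\mathbb F$-linear maps $L:\mathcal U\to\mathbb F^d/\mathcal U$, and $\dot{\mathbf p}$ is sent to the map with $L\mathbf a_i=\pi(D\mathbf a_i\,\dot{\mathbf p}_i)$. This differential is injective by (M1).

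Apply Lemma 1 to this map and to its rival counterpart, defined where $\mathbf A'$ has rank $r$. Together with Step 1, it gives

$$
\{L:L\mathbf a_i\in\mathcal N_i\ \forall i\}=\{L:L\mathbf a_l'\in\mathcal N_l'\ \forall l\}. \tag{13}
$$

Let $(\varphi_i)$ and $(\varphi_l')$ be the bases dual to $(\mathbf a_i)$ and $(\mathbf a_l')$ on $\mathcal U$. Insert into (13) the maps $L=\mathbf v\varphi_j$ with $\mathbf v\in\mathcal N_j$, and then $L=\mathbf v\varphi_l'$ with $\mathbf v\in\mathcal N_l'$. We obtain

$$
\varphi_j(\mathbf a_l')\,\mathcal N_j\subset\mathcal N_l',\qquad\varphi_l'(\mathbf a_i)\,\mathcal N_l'\subset\mathcal N_i .
$$

Choose $l$ with $\varphi_j(\mathbf a_l')\ne0$. Then $\varphi_l'(\mathbf a_i)\varphi_j(\mathbf a_l')\mathcal N_j\subset\mathcal N_i$, so (M3) forces $\varphi_l'(\mathbf a_i)=0$ for all $i\ne j$. Thus $\varphi_l'$ is a nonzero multiple of $\varphi_j$. Applying both functionals to the columns of $\mathbf X$ shows that $\mathbf s_l'$ is a nonzero multiple of $\mathbf s_j$.

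If (M3) holds for all $j$, the dual bases agree up to order and scale. The terms of the two decompositions then coincide.

### Necessity

Let $\mathbb F=\mathbb R$, and let $\mathcal O$ be the open set of full measure where (M1) holds. On $\mathcal O$, the inclusion $\mathcal N_l\subset\mathcal N_i$ means that $[\mathbf A,D\mathbf a_i,D\mathbf a_l]$ has rank at most $r+k_i$. By analyticity, it holds either throughout $\mathcal O$ or only on a null set.

Suppose that (M3) fails for source $j$ on a set of positive measure. Then there is an $i\ne j$ for which

$$
I=\{l:\mathcal N_l\subset\mathcal N_i\text{ throughout }\mathcal O\}
$$

contains both $i$ and $j$. For $l\in I$, each column $\mathbf v(\mathbf p_l)$ of $D\mathbf a_l$ has a unique expansion

$$
\mathbf v(\mathbf p_l)=D\mathbf a_i\,\mathbf b(\mathbf p)+\sum_h\gamma_h(\mathbf p)\mathbf a_h
$$

with analytic coefficients. For $h\notin I$, differentiating in $\mathbf p_h$ and applying $\pi$ gives $\gamma_h\mathcal N_h\subset\mathcal N_i$. Hence $\gamma_h=0$ a.e., and so everywhere on $\mathcal O$. With $\mathbf A_I$ denoting the columns indexed by $I$, we conclude that

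$$
\operatorname{range}D\mathbf a_l\subset\operatorname{range}[\mathbf A_I,D\mathbf a_i],\qquad l\in I. \tag{14}
$$

Choose $\mathbf p^\circ\in\mathcal O$ in the support of the position distribution, and let $\mathbf 1\in\mathbb R^I$ be the vector of ones. By (14), the map $(\mathbf p,\mathbf c)\mapsto\mathbf A_I(\mathbf p)\mathbf c$ has constant rank $|I|+k_i$ near $(\mathbf p^\circ,\mathbf 1)$. Its local image is a manifold $\mathcal J$ of that dimension.

Let $\mathbf F$ be a left inverse of $\mathbf A_I(\mathbf p^\circ)$. Its restriction to $\mathcal J$ is locally a submersion. Thus the slice $\mathcal J\cap\{\mathbf x:\mathbf F\mathbf x=\mathbf 1\}$ is locally a manifold of dimension $k_i$. Define a rival by letting $\mathbf a_i'$ parameterize this slice and keeping all other maps unchanged.

For $\mathbf p$ near $\mathbf p^\circ$, the vector $\mathbf c=(\mathbf F\mathbf A_I(\mathbf p))^{-1}\mathbf 1$ has no zero entries, and $\mathbf A_I(\mathbf p)\mathbf c$ belongs to the slice. The rival therefore explains $\mathbf X$ with the signals

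$$
\mathbf s_i/c_i,\qquad\mathbf s_l-(c_l/c_i)\mathbf s_i\quad(l\in I\setminus\{i\}),\qquad\mathbf s_l\quad(l\notin I).
$$

Since $N_b\ge2$ and $c_j\ne0$, none of them is parallel to $\mathbf s_j$ for a.e. $\mathbf S$. A false explanation thus exists with positive probability. ∎

## Appendix B: Proof of Proposition 2

*(a)* If $N_b>r$, the first $r$ columns of $\mathbf X$ almost surely span $\mathcal U$, so every explanation of these columns extends to the whole block. We may therefore assume $N_b\le r$.

The map $\Phi(\mathbf p,\mathbf S)=\mathbf A(\mathbf p)\mathbf S$ has $M=rk+\beta rN_b$ parameters, and (3) says that $M\ge\beta dN_b$. There is an open set of full measure on which $D\Phi$ has constant rank, the rank assumptions of (a) hold, and all $\mathbf s_i$ are nonzero. On this set the $r$ terms have distinct directions and locally determine $(\mathbf p,\mathbf S)$.

If the rank is less than $M$, the fibers of $\Phi$ have positive dimension. The true model itself then supplies false explanations.

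Otherwise $M=\beta dN_b$, and $\Phi$ is a local diffeomorphism. In this case $k=\beta eN_b/r\le\beta(d-2)$. Fix a point $\xi^\circ$ of the open set in the support of the distribution. At this point choose $\mathbf v\notin\mathbb F\mathbf a_1+\operatorname{range}D\mathbf a_1$. The map

$$
(\mathbf p_1,\epsilon)\mapsto\mathbb F\bigl(\mathbf a_1(\mathbf p_1)+\epsilon\mathbf v\bigr)
$$

is an immersion there, and hence locally injective.

Replace $\mathbf a_1$ by $\mathbf a_1+\epsilon\mathbf v$ for a small fixed $\epsilon\ne0$. By the implicit function theorem, this rival explains every block near $\Phi(\xi^\circ)$ with parameters near $\xi^\circ$. Its first mixing direction differs from all the true ones, so the explanation is false.

*(b)* Where the upper $r\times r$ block of $\mathbf A$ is invertible, elimination identifies $\mathbb F^d/\mathcal U$ with $\mathbb F^e$. The matrices $\mathbf Y_i=\pi D\mathbf a_i\in\mathbb F^{e\times k}$ are then rational functions of $(\mathbf a_i,D\mathbf a_i)_i$ and take arbitrary values. It suffices to show that each condition holds outside a proper real algebraic set of $(\mathbf Y_i)_i$. For (M1), this follows from $k\le\beta e$.

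For (M3), consider the rational function

$$
\mathbf H(\mathbf Y)=\mathbf Y\bigl(\operatorname{Re}\mathbf Y^H\mathbf Y\bigr)^{-1}\mathbf Y^H .
$$

It depends only on the real span of the columns of $\mathbf Y$, and it is unchanged when $\mathbf Y$ is multiplied by a nonzero scalar. Since all velocity spaces have dimension $k$, failure of (M3) implies $\mathbf H(\mathbf Y_i)=\mathbf H(\mathbf Y_j)$ for some $i\neq j$.

The function $\mathbf H$ is not constant. Take as columns the first $k$ vectors of the real basis $\mathbf e_1,\mathrm i\mathbf e_1,\mathbf e_2,\mathrm i\mathbf e_2,\dots$, omitting the imaginary vectors when $\mathbb F=\mathbb R$. Because $e\ge2$ and $0<k<\beta e$, the resulting $\mathbf H$ is diagonal and not scalar. A permutation of the coordinates changes it.

For (M2), suppose that $rk\le\beta e(N_b-1)$. One injective example suffices. List the $rk$ columns of $\mathbf Y_1,\dots,\mathbf Y_r$ in order, and assign them cyclically to the $e$ coordinates. Each coordinate receives at most $\beta(N_b-1)$ columns, of which at most $\beta$ come from one source. Set each column equal to its coordinate vector, multiplied by $\mathrm i$ if it is the second such column from the same source.

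Injectivity now splits over the rows. In each row, it requires real linear independence of at most $\beta(N_b-1)$ vectors, which are single vectors $\boldsymbol\sigma_i$ or pairs $\boldsymbol\sigma_i,\mathrm i\boldsymbol\sigma_i$. This is achieved by giving each pair its own coordinate of $\mathbb F^{N_b-1}$ and choosing the single vectors real-independent in the remaining coordinates. Each row condition thus holds for generic $(\boldsymbol\sigma_i)_i$, so they can all be satisfied together.

Clearing denominators and multiplying gives a nonzero polynomial whose nonvanishing implies (M1)–(M3). If it is nonzero at one $\mathbf p$, analyticity makes it nonzero a.e. Proposition 1 completes the proof. ∎

## Appendix C: Proof of Proposition 3

We use the following facts about semialgebraic sets [16]. They are finite unions of smooth cells. Projections preserve semialgebraicity and do not increase dimension, and real Zariski closure preserves dimension. In a semialgebraic family, the parameters with a given fiber dimension form a semialgebraic set. A family with $P$ parameters and fibers of dimension at most $f$ has dimension at most $P+f$.

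Parameterize the rivals by their coefficients $\theta\in\mathbb R^P$, where $P=\beta dr\binom{k+q}{k}$. Let $E_\theta\subset\mathbb R^M$ be the set of $(\mathbf p,\mathbf S)$ whose block is explained by rival $\theta$. These sets form a semialgebraic family. The union of the Cartesian powers $(E_\theta)^T$ over all $\theta$ with $\dim E_\theta<M$ has dimension at most

$$
P+T(M-1)<TM.
$$

Hence, with probability one, every rival that explains all blocks has a set $E_\theta$ of positive measure.

Fix any rival with this property, and define $\mathcal C_l'$ for it in the same way as $\mathcal C_i$. Appendix A applies to a.e. point of $E_\theta$. There is therefore a permutation $\tau$ such that, for every $i$, we have $\mathbb F\mathbf a_i(\mathbf p_i)\subset\mathcal C'_{\tau(i)}$ on a set of positions of positive measure. A polynomial that vanishes on a set of positive measure vanishes identically, so $\mathcal C_i\subset\mathcal C'_{\tau(i)}$.

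Both sets are irreducible, being Zariski closures of polynomial images of affine spaces. By (M1), $\dim\mathcal C_i=k+\beta\ge\dim\mathcal C'_{\tau(i)}$. A proper algebraic subset of an irreducible algebraic set has smaller dimension, so

$$
\mathcal C'_{\tau(i)}=\mathcal C_i. \tag{15}
$$

All successful rivals thus take their mixing vectors from the same fixed cones. Each nonzero vector of $\mathcal C_i$ is a multiple of a point in one of the slices $\mathcal C_i\cap\{x_l=1\}$. These slices consist of finitely many smooth cells of dimension at most $k$. They can be parameterized together on a disconnected open subset of $\mathbb R^k$. This defines one rival, independent of the data, that reproduces the terms of all the explanations in question. By Proposition 1, these terms are almost surely the true ones.

Finally, if the $\mathcal C_i$ are distinct, none contains another. Then almost surely $\mathbf a_i^t\notin\mathcal C_l$ for all $l\ne i$ and all $t$. By (15), source $i$ has index $\tau(i)$ in every block. ∎

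## Appendix D: Proof of Proposition 4

*Span of the products.* Let $\mathcal Y$ be the span of all $\mathbf u\wedge\mathbf v$ with $\mathbf u\in\mathcal V_i$, $\mathbf v\in\mathcal V_l$ and $i\ne l$. We have

$$
\mathbf x_1^t\wedge\mathbf x_2^t=\sum_{i<l}(s_{i1}^ts_{l2}^t-s_{i2}^ts_{l1}^t)\,\mathbf a_i^t\wedge\mathbf a_l^t\in\mathcal Y .
$$

There is a choice of signals for which these products span $\mathcal Y$. Suppose that linearly independent products have been chosen on fewer than $\dim\mathcal Y\le\binom d2$ blocks. By (R), some unused block has a matrix $\mathbf a_i^t\wedge\mathbf a_l^t$ outside their span. Choose its signals so that $\mathbf x_1^t=\mathbf a_i^t$ and $\mathbf x_2^t=\mathbf a_l^t$, and repeat.

A minor of order $\dim\mathcal Y$ is therefore a nonzero polynomial in the signals, and the products span $\mathcal Y$ almost surely. The same argument with single samples shows that the data span $\sum_i\mathcal V_i$. This justifies the reduction to $\sum_i\mathcal V_i=\mathbb F^d$.

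*The null space.* It follows that a skew-symmetric $\mathbf K$ belongs to $\mathcal K$ exactly when

$$
\mathbf u^H\mathbf K\mathbf v^*=0\qquad(\mathbf u\in\mathcal V_i,\ \mathbf v\in\mathcal V_l,\ i\ne l). \tag{16}
$$

No nonzero element of $\mathcal W_i$ is orthogonal to $\mathcal V_i$, whereas every $\mathcal W_l$ with $l\ne i$ is. Thus the sum of the $\mathcal W_i$ is direct. Moreover, if $\mathbf W_i$ is a basis matrix of $\mathcal W_i$, then $\mathbf W_i^H$ maps $\mathcal V_i$ onto $\mathbb F^{\dim\mathcal W_i}$.

By (16), $\mathbf K\mathbf v^*\in\mathcal W_l$ for $\mathbf v\in\mathcal V_l$. The range of $\mathbf K$ therefore lies in $\bigoplus_i\mathcal W_i$. By skew-symmetry,

$$
\mathbf K=\sum_{i,l}\mathbf W_i\boldsymbol\Omega_{il}\mathbf W_l^T,\qquad\boldsymbol\Omega_{li}=-\boldsymbol\Omega_{il}^T.
$$

For such a matrix, the left side of (16) equals $(\mathbf W_i^H\mathbf u)^H\boldsymbol\Omega_{il}(\mathbf W_l^H\mathbf v)^*$. Hence (16) is equivalent to $\boldsymbol\Omega_{il}=0$ for all $i\ne l$. This proves (8).

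*The splitting.* By (8), $\boldsymbol\Pi$ projects onto the sum $\mathcal W$ of those $\mathcal W_i$ whose dimension is at least two. Let $\mathbf G\in\mathcal G$, and take linearly independent $\mathbf u,\mathbf v\in\mathcal W_i$. The matrix

$$
\mathbf G(\mathbf u\wedge\mathbf v)=(\mathbf G\mathbf u)\mathbf v^T-(\mathbf G\mathbf v)\mathbf u^T
$$

is skew-symmetric, with rows in the span of $\mathbf u^T$ and $\mathbf v^T$. It must equal $\lambda\,\mathbf u\wedge\mathbf v$ for some $\lambda$, so $\mathbf G\mathbf u=\lambda\mathbf u$ and $\mathbf G\mathbf v=\lambda\mathbf v$.

Thus $\mathbf G$ is scalar on each summand of $\mathcal W$ and zero on $\mathcal W^\perp$. Conversely, every such matrix belongs to $\mathcal G$. For a Gaussian element of $\mathcal G$, the scalars are almost surely distinct and nonzero, so the required eigenspaces are these summands. ∎

## Appendix E: Proof of Proposition 5

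Let $\omega_i$ be the exterior product of a basis of $\mathcal V_i$. We use two elementary facts. First, for independent $\mathbf v_1,\dots,\mathbf v_h$, the equation $\omega\wedge\mathbf v_1\wedge\dots\wedge\mathbf v_h=0$ says that $\omega$ vanishes modulo their span. Second, decomposable tensors span an exterior power, so generic ones are linearly independent as long as their number does not exceed its dimension.

**Lemma 2.** *Let $m\ge2$, $r\ge1$ and $d\ge r+m$. For generic $m$-dimensional subspaces $\mathcal V_1,\dots,\mathcal V_r$,*

$$
\{\omega\in\Lambda^m\mathbb F^d:\omega\wedge\mathbf a_1\wedge\dots\wedge\mathbf a_r=0\ \ \forall\,\mathbf a_i\in\mathcal V_i\}=\operatorname{span}\{\omega_1,\dots,\omega_r\}. \tag{17}
$$

*Proof:* Each $\omega_i$ belongs to the left side. We prove the reverse inclusion by induction on $r$. For $r=1$, it follows by expanding $\omega$ in a basis that extends a basis of $\mathcal V_1$.

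Let $r\ge2$, and generate $\mathcal V_r$ by generic vectors $\mathbf v_1,\dots,\mathbf v_m$. Modulo $\mathbf v_\alpha$, the other subspaces remain generic, and $d-1\ge(r-1)+m$. For $\omega$ in the left side of (17), the induction hypothesis gives

$$
\omega\wedge\mathbf v_\alpha=\sum_{i<r}c_{i\alpha}\,\omega_i\wedge\mathbf v_\alpha .
$$

For $\alpha\ne\alpha'$, it follows that

$$
\sum_{i<r}(c_{i\alpha}-c_{i\alpha'})\,\omega_i\wedge\mathbf v_\alpha\wedge\mathbf v_{\alpha'}=0.
$$

Modulo $\mathbf v_\alpha$ and $\mathbf v_{\alpha'}$, the tensors $\omega_1,\dots,\omega_{r-1}$ are generic decomposable tensors in a space of dimension $\binom{d-2}{m}\ge r-1$. They are linearly independent, so $c_{i\alpha}=c_i$ does not depend on $\alpha$. Hence $\omega-\sum_{i<r}c_i\omega_i$ has zero exterior product with every $\mathbf v_\alpha$. By the case $r=1$, it is a multiple of $\omega_r$. ∎

Since $N_b\ge r$, each $\mathcal U^t$ is almost surely the span of $\mathbf a_1^t,\dots,\mathbf a_r^t$. Step 1 therefore imposes the equations $\omega\wedge\mathbf a_1^t\wedge\dots\wedge\mathbf a_r^t=0$.

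As long as the current solution space is larger than (17), the next block almost surely reduces its dimension. Indeed, a solution outside (17) defines a nonzero polynomial in the next mixing vectors, which have a conditional density. After $\binom dm$ blocks, $\mathcal S$ equals the space (17).

Write $\omega_i=\mathbf a_i^1\wedge\mathbf v_{i2}\wedge\dots\wedge\mathbf v_{im}$. Because $\mathbf a_i^1\in\mathcal U$,

$$
\rho(\omega_i)=\mathbf a_i^1\otimes\nu_i,
$$

where $\nu_i$ is the exterior product of the projections of $\mathbf v_{i2},\dots,\mathbf v_{im}$ onto $\mathcal U^\perp$. These projections span generic subspaces of dimension $m-1$, and $1\le m-1<e$. Hence the $\nu_i$ are nonzero and pairwise nonparallel. By Fubini's theorem, this holds almost surely for a.e. $(\mathcal V_i)_i$.

Since $(\mathbf a_l^1)_l$ is a basis of $\mathcal U$, a tensor $\sum_l\mathbf a_l^1\otimes\mu_l$ belongs to $\rho(\mathcal S)$ exactly when $\mu_l\in\mathbb F\nu_l$ for every $l$. Apply this to $(\mathbf G\mathbf a_i^1)\otimes\nu_i$. It shows that the operators in Step 2 are exactly those diagonal in this basis. A random one has distinct eigenvalues, so Step 2 finds the directions of the $\mathbf a_i^1$. Step 3 then finds the $\omega_i$ up to scale, and hence the $\mathcal V_i$.

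The argument giving $\nu_i\ne0$ applies to every block and shows that $\mathcal V_i\cap\mathcal U^t=\mathbb F\mathbf a_i^t$. Step 4 therefore recovers all terms with common labels. ∎

## Appendix F: Proof of Proposition 6

We have $\mathrm E\,\mathbf R^n=\mathbf A^n\mathbf u^n(\mathbf A^n\mathbf u^n)^H$, and the two factors in each term of (10) are independent. Therefore $\|\mathrm E\,\widehat Q-Q\|=O(\delta_N)$. The terms for different $t$ are independent, and their coefficients have uniformly bounded variances. Hence

$$
\|\widehat Q-Q\|=O_p(\eta_N),\qquad\eta_N=\delta_N+N^{-1/2}.
$$

The spectral projector of an isolated group of eigenvalues is a locally Lipschitz function of the matrix, by its resolvent integral [17, Ch. II]. For Hermitian matrices of a given size, the constant depends only on the spectral gap. Since $\eta_N=o(\epsilon_N)$ and $\epsilon_N\to0$, Step 1 selects the correct dimension with probability tending to one. Its projector then differs from the projector onto (8) by $O_p(\eta_N)$.

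The matrix in Step 2 and the form in Step 3 depend smoothly on the preceding projectors, and not on the choice of orthonormal basis. Their exact values are determined by the fixed spaces $\mathcal V_i$. The same perturbation bound thus gives errors $O_p(\eta_N)$ for $\boldsymbol\Pi$ and for the projector onto $\mathcal G$.

Condition on the Gaussian matrix in Step 4. By Appendix D, its exact projection is diagonalizable, with almost surely distinct nonzero eigenvalues on the desired spaces. The perturbed eigenvalues lie within $O_p(\eta_N)$ of the exact ones, so they are grouped correctly with probability tending to one. The invariant subspaces of the groups have errors $O_p(\eta_N)$. The constants are almost surely finite and do not depend on $N$, so the bound also holds unconditionally.

Finally, $\mathbf P_i\mathbf a_l^n=0$ for $l\ne i$. The numerator of (11), divided by $N$, is therefore $O_p(\eta_N^2)$. The denominator, divided by $N$, is bounded away from zero with probability tending to one. ∎
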